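\documentclass{amsart}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\tr}{Trace}
\DeclareMathOperator{\range}{range}
\newcommand{\op}{\mathrm{op}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\title{On Rounding Mixing Tensor Rings to Near-Minimal Ranks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The tensor ring rounding procedure of Mickelin and Karaman bounds the approximation error, but does not say how far the ranks are reduced. We prove rank guarantees, relative to all tensor rings, for input representations that are \emph{mixing}: the Gram matrix of any $\ell$ consecutive cores is within a factor $\kappa$ of a Kronecker product. No gap or decay of singular values is assumed. Firstly, we give a procedure that meets a prescribed relative accuracy $\varepsilon$ on every input. On a mixing input with ranks at most $R$ and $d\ge\ell\lceil\log_2(2\kappa R/\varepsilon)\rceil$ cores, its ranks are no larger than those of any tensor ring of accuracy $\varepsilon^2/(256\kappa^7d)$, except at fewer than $2\ell$ bonds. Secondly, for $\ell=1$, which requires large mode sizes, we give a quasi-optimal procedure. Its error is at most $11\kappa^6$ times the best possible at ranks $r_k\le r$, and its ranks are $\mathcal O(r_k\log 2r)$. Lastly, we show that procedures which only insert low-rank matrices into the bonds can be quadratically worse in rank, already for $\ell=\kappa=1$.
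\end{abstract}

\maketitle

\section{Introduction}
Low-rank formats allow computation with tensors that are too large to store. Arithmetic in such a format inflates the ranks, so its usefulness depends on a rounding procedure that reduces them again. For the tensor train format (TT-format), rounding is quasi-optimal: the error is within a factor $\sqrt{d-1}$ of the best possible at the chosen ranks \cite{Ose}.

This paper concerns the tensor ring format (TR-format) \cite{Zhao}, known in physics as periodic matrix product states \cite{PVWC}. A tensor $T\in\mathbb R^{n_1\times\cdots\times n_d}$ is represented as
\begin{equation}\label{eq:TR}
T(i_1,\dots,i_d)=\tr\bigl(G_1(i_1)\cdots G_d(i_d)\bigr)
=\sum_{\alpha_1,\dots,\alpha_d}\prod_{k=1}^dG_k(\alpha_{k-1},i_k,\alpha_k),
\end{equation}
where $G_k(i)\in\mathbb R^{R_{k-1}\times R_k}$ and subscripts are read modulo $d$. We call the $G_k$ the cores, the position of $\alpha_k$ bond $k$, and the $R_k$ the TR-ranks. We ask how close the ranks produced by rounding can be to the smallest ranks of any ring that approximates $T$.

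\subsection{Prior work}
Mickelin and Karaman \cite[Alg.~4, Thm.~3.1]{MK} open the ring at one bond and round the resulting train with threshold $\varepsilon\|T\|_F/\sqrt{dR_0}$. They prove that the output $\widetilde T$, whose ranks are at most those of the input, satisfies $\|T-\widetilde T\|_F\le\varepsilon\|T\|_F$. Batselier \cite{Bat} gives examples in which their procedure does not find the minimal ranks. A recent extension to other networks with loops also controls the error without claiming optimality \cite{EV}.

In the physics literature, a bond is truncated with the help of its environment \cite{Eve,HDM,SZD,JCD}. Long arcs of a ring often have transfer matrices of low numerical rank \cite{PWE,JCD}, and an ordinary SVD truncates a single bond optimally when its environment is a Kronecker product \cite{Eve,JCD}. Truncation in canonical form is also standard for infinite chains \cite{VHV}. These observations motivate our hypothesis. They do not compare the result with an arbitrary ring.

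The comparisons with arbitrary rings that we know of pass through trees. A ring with ranks $r_k$ is a train with ranks $r_0r_k$, so TT-rounding competes with rings of rank $r$ at output rank $r^2$. Mahankali, Woodruff and Zhang \cite{MWZ} give bicriteria algorithms of this kind for general networks. Cedillo Vayson de Pradenne and Cotler \cite{CC} remove the dependence on $d$ for trains, at a constant factor in rank. For rings this still gives rank of order $r^2$. A separate line of work recovers the cores of a ring of given ranks from its entries \cite{CCZ}. In rounding, by contrast, the singular values may decay gradually and there is no distinguished rank to recover.

\subsection{Remaining challenges}
\begin{itemize}
\item \textbf{A guarantee on the ranks.} The conclusion of \cite[Thm.~3.1]{MK} also holds for a procedure that returns its input. Can the output ranks be bounded by those of the best approximating ring?
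\item \textbf{Quasi-optimality.} Can the error be within a constant factor of the best error at rank $r$, with output rank far below $r^2$?
\end{itemize}

\subsection{Contributions}
We answer both questions for $(\ell,\kappa)$-mixing representations (Def.~\ref{def:mix}). This is a condition on the input only, and the competing rings are arbitrary.
\begin{enumerate}
\item \textbf{Rounding to a prescribed accuracy.} Alg.~\ref{alg:one} keeps the guarantee of \cite[Thm.~3.1]{MK} on every input. Suppose the input is mixing and $d\ge\ell\lceil\log_2(2\kappa R/\varepsilon)\rceil$, where $R=\max_kR_k$. Then the output ranks $s_k$ satisfy $s_js_k\le r_jr_k$ for all bonds at distance at least $\ell$, where the $r_k$ are the ranks of any ring of relative accuracy $\varepsilon^2/(256\kappa^7d)$. Shorter rings, down to $d=2\ell$, are covered with a smaller constant that depends on $R$ and $\varepsilon$ (Thm.~\ref{thm:one}).
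\item \textbf{Quasi-optimal rounding.} For $(1,\kappa)$-mixing inputs, Alg.~\ref{alg:two} is within a factor $11\kappa^6$ of the best error at ranks $r_k\le r$, and has output ranks at most $(6+4\log_2r)r_k$ (Thm.~\ref{thm:two}). The factor does not depend on $d$ or on any rank. The algorithm sends rarely used bond indices the other way around the ring.
\item \textbf{Limits of bond truncation.} On some $(1,1)$-mixing inputs, every procedure that only inserts low-rank matrices into the bonds needs quadratically larger ranks than necessary. For such procedures the exponent $2$ in the first result cannot be lowered. The procedure of \cite{MK} satisfies neither of our rank guarantees (Prop.~\ref{prop:neg}).
\end{enumerate}

Sec.~\ref{sec:mix} defines mixing and derives a normal form. Secs.~\ref{sec:one} and~\ref{sec:two} present the two procedures. Sec.~\ref{sec:ex} gives classes of mixing inputs and the negative result.

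\subsection{Notation}
We assume $d\ge3$ and put $n=\max_kn_k$. Operation counts refer to exact real arithmetic, with eigenvalue and singular value decompositions at cubic cost.

A \emph{block} $A$ is a finite family of matrices $A(i)$ of one size. A matrix is a block with one member, $AB$ is the family of all products $A(i)B(i')$, and $\tr(A)$ is the array of traces. For positive semidefinite (PSD) $\rho$, put
\begin{gather*}
\Phi_A(X)=\sum_iA(i)^TXA(i),\qquad \Phi_A^*(Y)=\sum_iA(i)YA(i)^T,\\
q_A(Z)=\sum_i\langle A(i),Z\rangle^2,\qquad
\|A\|_\rho^2=\tr\Phi_A(\rho),\qquad \|A\|_\op^2=\|\Phi_A^*(I)\|_2 .
\end{gather*}
The matrix of the quadratic form $q_A$ is the Gram matrix of $A$. Both $\|\cdot\|_\rho$ and $\|\cdot\|_\op$ satisfy the triangle inequality. The definitions give
\begin{gather}
\|AB\|_\rho\le\|A\|_\rho\|B\|_\op,\qquad \|AB\|_\op\le\|A\|_\op\|B\|_\op,\label{eq:sub}\\
q_{AB}(Z)=\sum_iq_B\bigl(A(i)^TZ\bigr),\qquad \|\tr(AB)\|_F^2=\sum_iq_A\bigl(B(i)^T\bigr).\label{eq:q}
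\end{gather}
The \emph{arc} $J=(j,k]$ consists of the cores $j+1,\dots,k$, and its length is their number. We write $G_J=G_{j+1}\cdots G_k$, and abbreviate $\Phi_{G_J}$, $\Phi_{G_k}$, $q_{G_J}$ to $\Phi_J$, $\Phi_k$, $q_J$. The unfolding along $J$ has the modes in $J$ as rows and the others as columns. For a ring with ranks $r_k$, it has rank at most $r_jr_k$. Finally, $E_{\alpha\beta}$ is a matrix unit, $\Pi_x$ projects onto the first $x$ coordinates, and $[x]=\{1,\dots,x\}$.

\section{Mixing representations}\label{sec:mix}
This section states the hypothesis, brings the input to a normal form, and collects the estimates used by both procedures.

\begin{definition}\label{def:mix}
Let $1\le\ell\le d/2$. A TR-representation is \emph{$(\ell,\kappa)$-mixing} if for every arc $J$ of length $\ell$ there are PSD matrices $L,M$ such that
\[
\|L^{1/2}ZM^{1/2}\|_F^2\le q_J(Z)\le\kappa\|L^{1/2}ZM^{1/2}\|_F^2\quad\text{for all }Z.
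\]
\end{definition}

The condition is invariant under changes of basis at the bonds. The matrices $L$ and $M$ may be ill-conditioned or singular. It is a two-sided Doeblin condition on the transfer maps; see \cite{Pat} for related conditions on inhomogeneous chains.

\subsection{Normal form}
A representation is in \emph{normal form with constant $\mu\ge1$} if there are matrices $\rho_k=\mathrm{diag}(\lambda_{k,1}\ge\lambda_{k,2}\ge\cdots\ge0)$ of trace one such that
\begin{gather}
\Phi_k^*(I)=I,\qquad \Phi_k(\rho_{k-1})=\rho_k,\label{eq:N1}\\
\mu^{-1}\|Z\rho_k^{1/2}\|_F^2\le q_{(j,k]}(Z)\le\mu\|Z\rho_k^{1/2}\|_F^2\label{eq:N2}
\end{gather}
for all arcs of length $\ell$. By Eqs.~\eqref{eq:q} and \eqref{eq:N1}, Eq.~\eqref{eq:N2} then holds for all longer arcs too. Taking $Z=uv^T$ and summing shows, for these arcs and PSD $X$, that
\begin{equation}\label{eq:N3}
\mu^{-1}\tr(X)\rho_k\preceq\Phi_{(j,k]}(X)\preceq\mu\tr(X)\rho_k .
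\end{equation}
Eq.~\eqref{eq:N1} is the usual canonical form \cite{FNW,PVWC}, taken around the whole loop.

\begin{lemma}\label{lem:nf}
Given cores and $\ell$, a procedure of cost $\mathcal O(d(\ell nR^5+R^6))$ either fails or returns a normal form of a known positive multiple of $T$, with ranks at most $R_k$, and its constant $\mu$. If $T\ne0$ and the input is $(\ell,\kappa)$-mixing, it does not fail and $\mu\le\kappa^2$.
\end{lemma}

\begin{proof}
The loop map $\Phi^*_{(0,d]}$ on symmetric matrices preserves the PSD cone. By the Perron--Frobenius theorem for cones \cite[Ch.~1]{BP}, its spectral radius is an eigenvalue with a PSD eigenvector $Y_0=Y_d$. If the radius is zero, every matrix $G_{(0,d]}(i)$ is nilpotent and $T=0$. Otherwise, rescale $G_1$ to make the radius one. Put $Y_{k-1}=\Phi_k^*(Y_k)$, and factor $Y_k=C_kC_k^T$ with $C_k$ of full column rank.

Since $G_k(i)Y_kG_k(i)^T\preceq Y_{k-1}$, we have $G_k(i)C_k=C_{k-1}\widehat G_k(i)$, where $\widehat G_k=C_{k-1}^+G_kC_k$. The new cores satisfy $\widehat\Phi_k^*(I)=I$ and $\widehat G_{(j,k]}=C_j^+G_{(j,k]}C_k$. They represent the rescaled tensor provided that
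\begin{equation}\label{eq:range}
\range\Phi^*_{(0,\ell]}(I)\subseteq\range Y_0,
\end{equation}
because then $C_0C_0^+G_{(0,d]}=G_{(0,d]}$. The map $\widehat\Phi_{(0,d]}$ is positive and preserves traces, so it has a PSD fixed point $\rho_0$ of trace one. Put $\rho_k=\widehat\Phi_k(\rho_{k-1})$ and diagonalize by orthogonal changes of basis. This gives Eq.~\eqref{eq:N1}. Finally, compute the least $\mu$ in Eq.~\eqref{eq:N2}.

The procedure fails if the spectral radius is zero or not a simple eigenvalue, if Eq.~\eqref{eq:range} is violated, or if $\mu=\infty$. It forms two loop maps and $d$ Gram matrices, and solves $\mathcal O(d)$ eigenvalue problems of size at most $R^2$. This gives the stated cost.

Now let the input be mixing and $T\neq0$. For an arc $J$ of length $\ell$ and PSD $X,Y$, rank-one choices of $Z$ give
\begin{equation}\label{eq:LM}
\tr(LX)\tr(MY)\le\tr\bigl(Y\Phi_J(X)\bigr)\le\kappa\tr(LX)\tr(MY).
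\end{equation}
Take $J=(0,\ell]$. The choice $Y=Y_\ell$ shows $\range Y_0=\range L$, since $Y_0\ne0$. The choice $Y=I$ then gives Eq.~\eqref{eq:range}.

The new cores are mixing, with $L,M$ replaced by $C_j^+L(C_j^+)^T$ and $C_k^TMC_k$. Apply Eq.~\eqref{eq:LM} to them, and put $t=\tr M$, $u=\tr(L\rho_j)$. The choices $Y=I$ and $X=\rho_j$ give
\[
tL\preceq I\preceq\kappa tL,\qquad uM\preceq\rho_k\preceq\kappa uM .
\]
Hence $\kappa^{-1}\le tu\le1$ and $\kappa^{-2}I\otimes\rho_k\preceq L\otimes M\preceq\kappa I\otimes\rho_k$. So $\mu\le\kappa^2$.

It remains to check simplicity. By Eq.~\eqref{eq:N3}, the map $X\mapsto\widehat\Phi_{(0,d]}(X)-\mu^{-1}\tr(X)\rho_0$ is positive, and it multiplies traces by $1-\mu^{-1}$. Thus $\widehat\Phi_{(0,d]}$ contracts the nuclear norm of traceless symmetric matrices by this factor, and its eigenvalue $1$ is simple. By Eq.~\eqref{eq:range}, $\Phi^*_{(0,d]}$ maps into the space of matrices $C_0YC_0^T$, where it acts as $\widehat\Phi^*_{(0,d]}$. The two maps therefore have the same nonzero eigenvalues, with multiplicity.
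\end{proof}

All our guarantees are invariant under scaling, so in the proofs we take $T$ to be given in normal form.

\subsection{Three estimates}
The first estimate says that one unmodified arc closes the ring at a cost independent of the ranks.

\begin{lemma}\label{lem:close}
If $J=(j,k]$ has length at least $\ell$, then $\|\tr(G_JB)\|_F\le\sqrt\mu\,\|B\|_{\rho_k}$ for every block $B$ of compatible size. Moreover, $\mu^{-1}\le\|T\|_F^2\le\mu$.
\end{lemma}
\begin{proof}
By Eqs.~\eqref{eq:q} and \eqref{eq:N2}, $\|\tr(G_JB)\|_F^2$ is within a factor $\mu$ of $\|B\|_{\rho_k}^2$. For the complementary arc $B=G_{(k,j]}$, this norm is one.
\end{proof}

The second is the familiar truncation bound for open chains \cite{VC,Ose}, in the form of a noncommutative union bound \cite{Sen}.

\begin{lemma}\label{lem:union}
Let $B$ arise from $G_{(j,k]}$ by inserting orthogonal projectors $Q_1,Q_2,\dots$ at bonds $b_1,b_2,\dots$, where end bonds and repetitions are allowed. Then $\|B\|_\op\le1$ and
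\[
\|G_{(j,k]}-B\|_{\rho_j}^2\le\sum_i\tr\bigl(\rho_{b_i}(I-Q_i)\bigr).
\]
\end{lemma}
\begin{proof}
Every factor has $\|\cdot\|_\op\le1$. Build the exact product $V$ and the modified product $\widetilde V$ from left to right. Appending a core to both does not increase $\|V-\widetilde V\|_{\rho_j}$. On appending $Q$ to $\widetilde V$ at bond $b$, we have $V-\widetilde VQ=V(I-Q)+(V-\widetilde V)Q$. The two terms are orthogonal. The first has squared norm $\tr(\rho_b(I-Q))$ by Eq.~\eqref{eq:N1}, and the second has norm at most $\|V-\widetilde V\|_{\rho_j}$.
\end{proof}

The third is the source of our lower bounds on competing rings.

\begin{lemma}\label{lem:cut}
Let $A,B$ be blocks with $q_A(Z)\ge\|ZX^{1/2}\|_F^2$ and $q_B(Z)\ge\|ZY^{1/2}\|_F^2$ for all $Z$, where $X,Y$ are PSD. In decreasing order and padded with zeros, the squared singular values of the matrix $\bigl(\tr(A(i)B(i'))\bigr)_{i,i'}$ are at least the eigenvalues of $Y\otimes X$. They are equal to them if both hypotheses are identities.
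\end{lemma}
\begin{proof}
The matrix is $UV^T$, where the rows of $U$ and $V$ list the entries of $A(i)$ and $B(i')^T$. Its nonzero squared singular values are the nonzero eigenvalues of $(U^TU)(V^TV)$. We have $U^TU\succeq I\otimes X$ and $V^TV\succeq Y\otimes I$, and the eigenvalues of a product of two PSD matrices are monotone in each factor.
\end{proof}

\section{Rounding to a prescribed accuracy}\label{sec:one}
The natural procedure keeps the leading eigenvectors of each $\rho_k$. Once every bond is truncated, however, no unmodified arc is left for Lemma~\ref{lem:close}. Alg.~\ref{alg:one} therefore inserts one more projector per arc. It removes the directions in which truncation changed that arc substantially. The one error term that contains no unmodified arc then decays geometrically in the number of arcs.

\begin{algorithm}
\caption{TR-rounding to a prescribed accuracy}\label{alg:one}
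\begin{algorithmic}[1]
\Require{Cores of $T$, accuracy $0<\varepsilon<1$, length $1\le\ell\le d/2$.}
\Ensure{Cores of $\widetilde T$ with $\|T-\widetilde T\|_F\le\varepsilon\|T\|_F$.}
\State Apply Lemma~\ref{lem:nf}. If it fails, return the output of \cite[Alg.~4]{MK}.
\State Put $m=\lfloor d/\ell\rfloor$, $\theta=\min\{\frac12,(\varepsilon/(2\sqrt\mu R))^{1/m}\}$, $\delta=\varepsilon\theta/(8\mu\sqrt d)$.
\State Let $s_k$ be the least integer with $\sum_{\alpha>s_k}\lambda_{k,\alpha}\le\delta^2$.
\State Split $(0,d]$ into consecutive arcs $J_1,\dots,J_m$ of length at least $\ell$.
\For{$p=1:m$}
\State $A_p=G_{J_p}$, \ $\widetilde A_p=\prod_{k\in J_p}(G_k\Pi_{s_k})$, \ $\Delta_p=A_p-\widetilde A_p$
\State $F_p=$ spectral projector of $\Phi^*_{\Delta_p}(I)$ for the eigenvalues $\le\theta^2$
\EndFor
\State Return $\widetilde T=\tr(F_1\widetilde A_1\cdots F_m\widetilde A_m)$, with the scaling undone.
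\end{algorithmic}
\end{algorithm}

Each $F_p$ is absorbed into the following core, so the output has ranks $s_k$. The blocks $\Delta_p$ are never formed: $\Phi^*_{\Delta_p}(I)$ expands into four sums, each computed by one sweep over $J_p$.

\begin{theorem}\label{thm:one}
On every input, Alg.~\ref{alg:one} uses $\mathcal O(d(\ell nR^5+R^6))$ operations and returns a ring $\widetilde T$ with ranks $s_k\le R_k$ and $\|T-\widetilde T\|_F\le\varepsilon\|T\|_F$.

Suppose also that $T\ne0$ and that the input is $(\ell,\kappa)$-mixing. Let $T'$ be any ring, with ranks $r_k$, such that
\[
\|T-T'\|_F\le\frac{\theta_0^2\,\varepsilon^2}{64\kappa^7d}\,\|T\|_F,\qquad
\theta_0=\min\Bigl\{\frac12,\Bigl(\frac{\varepsilon}{2\kappa R}\Bigr)^{1/\lfloor d/\ell\rfloor}\Bigr\}.
\]
Then $s_js_k\le r_jr_k$ for all bonds $j,k$ at cyclic distance at least $\ell$. In particular, $\prod_ks_k\le\prod_kr_k$, and $s_k\le r_k$ outside a set of at most $2\ell-1$ consecutive bonds.
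\end{theorem}

Note that $\theta_0=\frac12$ as soon as $d\ge\ell\lceil\log_2(2\kappa R/\varepsilon)\rceil$.

\begin{proof}
Lemma~\ref{lem:nf} dominates the cost. If it fails, the error bound is \cite[Thm.~3.1]{MK}. Assume that it succeeds. Below, $\|\cdot\|_\rho$ carries the weight of the bond at which the block starts.

\emph{The error.} Put $\sigma=\sqrt d\,\delta$ and $B_p=F_p\widetilde A_p$. Lemma~\ref{lem:union} gives $\sum_p\|\Delta_p\|_\rho^2\le\sigma^2$. With $H_p=\Phi^*_{\Delta_p}(I)$, we have $F_pH_pF_p\preceq\theta^2I$, $F_pH_pF_p\preceq H_p$ and $I-F_p\preceq\theta^{-2}H_p$. Therefore
\[
\|F_p\Delta_p\|_\op\le\theta,\quad \|F_p\Delta_p\|_\rho\le\sigma,\quad
\tr\bigl(\rho(I-F_p)\bigr)\le\theta^{-2}\|\Delta_p\|_\rho^2 .
\]
By Lemma~\ref{lem:union}, inserting any subset of the $\Pi_{s_k}$ and $F_p$ into an arc changes it in $\|\cdot\|_\rho$ by at most
\[
e:=\sigma\sqrt{1+\theta^{-2}}\le1.2\,\sigma/\theta .
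\]
Substituting $B_p=F_pA_p-F_p\Delta_p$ from left to right gives
\begin{align*}
B_1\cdots B_m={}&\sum_{p=1}^m(-1)^{p-1}(F_1\Delta_1)\cdots(F_{p-1}\Delta_{p-1})\,F_pA_p\,B_{p+1}\cdots B_m\\
&+(-1)^m(F_1\Delta_1)\cdots(F_m\Delta_m).
\end{align*}
We bound the traces of these terms. The trace of the term $p=1$ differs from $T$ by $\tr\bigl(A_1(B_2\cdots B_mF_1-A_2\cdots A_m)\bigr)$. By Lemma~\ref{lem:close}, this has norm at most $\sqrt\mu\,e$.

For $p\ge2$, rotate the trace so that $A_p$ comes first. Lemma~\ref{lem:close} and Eq.~\eqref{eq:sub} bound its norm by
\[
\sqrt\mu\,\theta^{p-2}\,\|B_{p+1}\cdots B_mF_1\Delta_1\|_\rho\le\sqrt\mu\,\theta^{p-2}(e\theta+\sigma).
\]
Here we replaced $B_{p+1}\cdots B_m$ by $A_{p+1}\cdots A_m$ at cost $e\theta$, and used $\|A_{p+1}\cdots A_mF_1\Delta_1\|_\rho=\|F_1\Delta_1\|_{\rho_0}$. Since $\theta\le\frac12$, these bounds sum to at most $4.4\sqrt\mu\,\sigma\le2.2\sqrt\mu\,\sigma/\theta$.

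For the last term, any block $C$ of $R_0\times R_0$ matrices has $\|\tr(C)\|_F^2\le R_0\sum_i\|C(i)\|_F^2\le R^2\|C\|_\op^2$. Altogether,
\[
\|T-\widetilde T\|_F\le\frac{4\sqrt\mu\,\sigma}{\theta}+R\theta^m\le\frac{\varepsilon}{2\sqrt\mu}+\frac{\varepsilon}{2\sqrt\mu}\le\varepsilon\|T\|_F .
\]

\emph{The ranks.} Let $j,k$ have distance at least $\ell$, and suppose $r_jr_k<s_js_k$. By Eq.~\eqref{eq:N2} and Lemma~\ref{lem:cut}, the squared singular values of the unfolding of $T$ along $(j,k]$ dominate the numbers $\mu^{-2}\lambda_{j,\alpha}\lambda_{k,\beta}$. Select the $r_jr_k$ largest of these, breaking ties in favor of small $\alpha+\beta$. The selected set is closed under decreasing $\alpha$ or $\beta$. It has fewer than $s_js_k$ elements, so it contains no pair with $\alpha\ge s_j$ and $\beta\ge s_k$. By the Eckart--Young theorem and the minimality of $s_j$ and $s_k$,
\[
\|T-T'\|_F^2\ge\mu^{-2}\sum_{\alpha\ge s_j}\lambda_{j,\alpha}\sum_{\beta\ge s_k}\lambda_{k,\beta}>\mu^{-2}\delta^4 .
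\]
As $\|T\|_F\le\sqrt\mu$, the relative error of $T'$ exceeds $\theta^2\varepsilon^2/(64\mu^{7/2}d)$. This contradicts the assumption, since $\mu\le\kappa^2$ and hence $\theta\ge\theta_0$.

Multiplying the inequalities for the pairs $(k,k+\ell)$ gives $\prod_ks_k\le\prod_kr_k$. Any two bonds with $s_k>r_k$ are at distance less than $\ell$, which gives the last claim.
\end{proof}

\begin{remark}
Let $r(\eta)$ be the least maximal rank of a ring of relative accuracy $\eta$. For long mixing rings, Thm.~\ref{thm:one} gives $s_k\le r(\varepsilon^2/(256\kappa^7d))$ outside the exceptional bonds. If $r(\eta)$ grows like a fixed power of $\log(1/\eta)$ and $\varepsilon\le1/(\kappa d)$, this is within a constant factor of $r(\varepsilon)$. Converting to a train gives only the bound $r(\varepsilon/\sqrt{d-1})^2$.
\end{remark}

\section{Rounding to prescribed ranks}\label{sec:two}
This section removes the squaring of the accuracy when $\ell=1$. For $\Omega\subseteq[R_1]\times\cdots\times[R_d]$, let $T[\Omega]$ be the sum in Eq.~\eqref{eq:TR} restricted to $\alpha\in\Omega$. Truncating each bond corresponds to a box $\Omega$. We use a larger set, in which one index may be large if all the others are small.

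\subsection{Rerouting}
A factor of one bond can be carried around the rest of the ring, as in the edge insertion of \cite[Alg.~8]{MK}. The next lemma does this for all bonds at once, with no factor $d$ in the ranks.

\begin{lemma}\label{lem:route}
Let $U_k,V_k\subseteq[R_k]$ satisfy $|V_k|\le bv_k$, for positive integers $b,v_k$. Then
\[
\sum_{k=1}^dT[U_1\times\cdots\times U_{k-1}\times V_k\times U_{k+1}\times\cdots\times U_d]
\]
has a TR-representation with ranks $2b|U_k|+v_k$.
\end{lemma}
\begin{proof}
Label the elements of $V_k$ as $\phi_k(w,\gamma)$ with $(w,\gamma)\in[b]\times[v_k]$. Unused labels give zero entries below. The new indices at bond $k$ are the triples $(\pm,w,\alpha)$ with $w\in[b]$ and $\alpha\in U_k$, together with the elements $\gamma\in[v_k]$. For $k\ge2$, the nonzero entries of the new core are
\begin{align*}
(\pm,w,\alpha)\to(\pm,w,\beta)&:\quad G_k(\alpha,i,\beta)\quad\text{(equal signs)},\\
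(-,w,\alpha)\to\gamma&:\quad G_k(\alpha,i,\phi_k(w,\gamma)),\\
\gamma\to(+,w,\beta)&:\quad G_k(\phi_{k-1}(w,\gamma),i,\beta).
\end{align*}
For $k=1$ we use the same three formulas, but with every sign on the left equal to $+$ and every sign on the right equal to $-$.

Along bonds $1,\dots,d$, a nonzero term of the trace thus has signs $-$, then exactly one index $\gamma$, then signs $+$. Either run of signs may be empty. The value $w$ is constant along the signed bonds, so both cores next to $\gamma$ use the same element $\phi_k(w,\gamma)$. These terms are exactly those of the stated sum.
\end{proof}

\subsection{The algorithm}
Fix a normal form with $\ell=1$ and target ranks $r_k$, and put $r=\max_kr_k$. Give the index $\alpha_k$ the \emph{level} $h_k=\lceil\log_2(\alpha_k/(2r_k))\rceil$, so that $2^{h_k}r_k<\alpha_k\le2^{h_k+1}r_k$. For the analysis, let the $\alpha_k$ be independent with $\PP(\alpha_k=\alpha)=\lambda_{k,\alpha}$. Define
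\begin{gather*}
\tau_k(a)=\sum_{j\ne k}\PP(h_j>-a),\qquad
S=\sum_k\sum_{a\ge1}\PP(h_k=a)\min\{1,\tau_k(a)\},\\
\pi=\PP(h_j+h_k>0\text{ for some }j\ne k).
\end{gather*}
The numbers $\tau_k(a)$ and $S$ are computed directly from partial sums of the $\lambda_{k,\alpha}$.

\begin{algorithm}
\caption{Quasi-optimal TR-rounding}\label{alg:two}
\begin{algorithmic}[1]
\Require{$(1,\kappa)$-mixing cores of $T\ne0$, target ranks $r_k$.}
\Ensure{Cores of $\widetilde T$ as in Thm.~\ref{thm:two}.}
\State Apply Lemma~\ref{lem:nf} with $\ell=1$, and compute $S$.
\State If $S>1/(4\mu^2)$, return $\widetilde T=0$.
\State Let $a_*$ be the largest integer $a\ge0$ with $\min_k\tau_k(a)\le1/(2\mu)$.
\State $\Omega=\{\alpha:\ h_k\le a_*\text{ for all }k,\ \ h_j+h_k\le0\text{ for all }j\ne k\}$
\State Return $\widetilde T=T[\Omega]$, built by Lemma~\ref{lem:route}, with the scaling undone.
\end{algorithmic}
\end{algorithm}

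The integer $a_*$ exists. Indeed, if $\tau_k(0)>1/(2\mu)$ for all $k$, then $S\ge(2\mu)^{-1}\sum_k\PP(h_k>0)>1/(4\mu^2)$, and the algorithm has already stopped. If $2^a>2r$, then $h_j>-a$ always holds and $\tau_k(a)\ge1$. So $a_*\le1+\log_2r$.

\begin{theorem}\label{thm:two}
Let $T\ne0$ be given by an $(1,\kappa)$-mixing representation. Alg.~\ref{alg:two} returns a ring with ranks at most $(6+4\log_2r)r_k$ such that
\[
\|T-\widetilde T\|_F\le11\kappa^6\,\inf_{T'}\|T-T'\|_F,
\]
where the infimum is over all rings with ranks at most $r_k$. It uses $\mathcal O(d(nR^5+R^6+nr^2\log^22r))$ operations.
\end{theorem}

We prove that $\pi$ bounds the error of every competitor from below, that $S$ bounds our error from above, and that the two are comparable.

\subsection{The error of a competitor}
The next proof combines the splitting technique for Markov chains \cite{Num} with the decomposition of a spectrum into flat ones, known from entanglement concentration \cite{JP}.

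\begin{lemma}\label{lem:lower}
Every ring $T'$ with ranks at most $r_k$ satisfies $\|T-T'\|_F^2\ge\pi/(2\mu^2)$.
\end{lemma}
\begin{proof}
Put $p_k(x)=x(\lambda_{k,x}-\lambda_{k,x+1})$ for $x\in[R_k]$, with $\lambda_{k,R_k+1}=0$. This is a probability distribution, and $\rho_k=\sum_xp_k(x)\Pi_x/x$. Put $\nu_k(x)=p_k(x)/\mu$ and $\nu_k(0)=1-1/\mu$.

For $x\ge1$, let $H_{k,x}$ be the block of matrices $\sqrt{\nu_k(x)/x}\,E_{\alpha\beta}$ with $\alpha\le R_{k-1}$ and $\beta\le x$. Its quadratic form is $\nu_k(x)\|Z\Pi_x\|_F^2/x$. These forms sum to $\mu^{-1}\|Z\rho_k^{1/2}\|_F^2$. By Eq.~\eqref{eq:N2}, the difference between $q_{G_k}$ and this sum is PSD, so it is the form of some block $H_{k,0}$. The identity $u^T\Phi_A^*(I)u=\sum_\beta q_A(ue_\beta^T)$ gives
\[
\Phi^*_{H_{k,x}}(I)=\nu_k(x)I\qquad\text{for all }x\ge0 .
\]

The disjoint union $H_k$ of these blocks has the same Gram matrix as $G_k$. Hence $H_k$ arises from $G_k$ by a partial isometry acting on the index $i_k$. Apply these $d$ maps to $T$ and $T'$. This does not increase $\|T-T'\|_F$ or the TR-ranks of $T'$. The images split into disjoint subtensors $T_\omega$ and $T'_\omega$, where $\omega=(\omega_1,\dots,\omega_d)$ selects one block in each mode. Thus
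\[
\|T-T'\|_F^2\ge\sum_\omega\|T_\omega-T'_\omega\|_F^2,\qquad T_\omega=\tr(H_{1,\omega_1}\cdots H_{d,\omega_d}),
\]
and each $T'_\omega$ has ranks at most $r_k$.

Write $\nu(\omega)=\prod_k\nu_k(\omega_k)$, and suppose $\omega_j\omega_k>2r_jr_k$ for some $j\ne k$. By Eq.~\eqref{eq:q}, the arc $(j,k]$ of $T_\omega$ has the quadratic form $\bigl(\prod_{t\in(j,k]}\nu_t(\omega_t)\bigr)\|Z\Pi_{\omega_k}\|_F^2/\omega_k$, and likewise for $(k,j]$. By Lemma~\ref{lem:cut}, the unfolding of $T_\omega$ along $(j,k]$ has $\omega_j\omega_k$ equal singular values, whose squares sum to $\nu(\omega)$. The unfolding of $T'_\omega$ has rank at most $r_jr_k$, so $\|T_\omega-T'_\omega\|_F^2\ge\nu(\omega)/2$.

It remains to show that such $\omega$ have total weight at least $\pi/\mu^2$. Independently for each $k$, draw $x_k$ from $p_k$, draw $\alpha_k$ uniformly from $[x_k]$, and draw an independent bit $b_k$ with mean $1/\mu$. Then $\alpha_k$ has law $\lambda_k$, and $\omega_k=b_kx_k$ has law $\nu_k$. With probability $\pi$, some pair has $h_j+h_k\ge1$, and so $\alpha_j\alpha_k>2r_jr_k$. Choose such a pair as a function of $\alpha$. With conditional probability $\mu^{-2}$ both of its bits are one, and then $\omega_j\omega_k\ge\alpha_j\alpha_k>2r_jr_k$.
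\end{proof}

\subsection{The error of the algorithm}
\begin{lemma}\label{lem:upper}
The output of Alg.~\ref{alg:two} satisfies $\|T-\widetilde T\|_F^2\le7\mu^4\min\{S,1\}$.
\end{lemma}
\begin{proof}
If the output is zero, then $\|T\|_F^2\le\mu\le4\mu^3\min\{S,1\}$. Otherwise $S\le1$. Put $c_k=\max\{h_k,-a_*\}$. Then $\alpha\in\Omega$ exactly when $c_j+c_k\le0$ for all $j\ne k$. Let $D_k^c$ project onto the indices with $c_k=c$, and define the weights
\[
w_k(-a_*)=1,\qquad w_k(c)=\mu\,\PP(h_k=c)\quad(c>-a_*).
\]
We claim that for every set $\mathcal B$ of sequences $(c_1,\dots,c_k)$,
\begin{equation}\label{eq:chain}
\Bigl\|\sum_{c\in\mathcal B}D_1^{c_1}G_2D_2^{c_2}\cdots G_kD_k^{c_k}\Bigr\|_{\rho_1}^2\le\sum_{c\in\mathcal B}\prod_{j=1}^kw_j(c_j).
\end{equation}
For $k=1$ the left side is $\sum_{c\in\mathcal B}\tr(\rho_1D_1^c)$, and the claim holds. For $k>1$, group the terms by their last entry and write the sum as $\sum_cV_cG_kD_k^c$. These summands are orthogonal. With $X_c=\Phi_{V_c}(\rho_1)$,
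\[
\|V_cG_kD_k^c\|_{\rho_1}^2=\tr\bigl(D_k^c\,\Phi_k(X_c)\bigr)\le w_k(c)\tr(X_c)=w_k(c)\|V_c\|_{\rho_1}^2 .
\]
The inequality follows from trace preservation if $c=-a_*$, and from Eq.~\eqref{eq:N3} otherwise. Induction proves Eq.~\eqref{eq:chain}.

Now let $\mathcal B$ consist of the sequences that belong to the complement of $\Omega$. Lemma~\ref{lem:close}, applied to $G_1$, bounds $\|T-\widetilde T\|_F^2$ by $\mu W$, where $W$ is the right side of Eq.~\eqref{eq:chain} for $k=d$. By the choice of $a_*$, the total weight of all sequences is
\[
\Gamma=\prod_j\bigl(1+\mu\,\PP(h_j>-a_*)\bigr)\le(1+\mu)\exp(1/2)\le3.3\mu .
\]
A sequence in $\mathcal B$ either has some $c_k>a_*$, or has $j\ne k$ with $c_k=a\in[1,a_*]$ and $c_j>-a$. Summing freely over the other coordinates costs a factor at most $\Gamma$. Hence
\[
W\le\Gamma\sum_k\Bigl(\mu\sum_{a>a_*}\PP(h_k=a)+\mu^2\sum_{a=1}^{a_*}\PP(h_k=a)\,\tau_k(a)\Bigr).
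\]
For $a>a_*$ we have $\tau_k(a)>1/(2\mu)$, so $1\le2\mu\min\{1,\tau_k(a)\}$. For $a\le a_*$ we have $\tau_k(a)\le\sum_j\PP(h_j>-a_*)\le3/2$, so $\tau_k(a)\le2\min\{1,\tau_k(a)\}$. Thus $W\le2\Gamma\mu^2S\le7\mu^3S$.
\end{proof}

\begin{lemma}\label{lem:compare}
We have $\min\{S,1\}\le8\pi$.
\end{lemma}
\begin{proof}
We may assume $\pi\le\frac12$. Let $X$ count the $k$ with $h_k\ge1$, and let $Y$ count those among them with $h_j+h_k>0$ for some $j\ne k$. By independence,
\[
\PP(h_j>-a\text{ for some }j\ne k)\ge1-\exp(-\tau_k(a))\ge0.63\min\{1,\tau_k(a)\},
\]
so $\mathbb EY\ge0.63\,S$. Next, $Y\le\mathbf 1_{\{Y\ge1\}}+(X-1)_+$, where $\PP(Y\ge1)=\pi$ and $\PP(X\ge2)\le\pi$. Conditioning on the second bond counted by $X$ shows inductively that $\PP(X\ge2t)\le\pi^t$. Hence
\[
\mathbb E(X-1)_+=\sum_{i\ge2}\PP(X\ge i)\le2\sum_{t\ge1}\pi^t\le4\pi .
\]
Therefore $S\le5\pi/0.63\le8\pi$.
\end{proof}

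\begin{proof}[Proof of Thm.~\ref{thm:two}]
For any competitor $T'$, Lemmas~\ref{lem:lower}--\ref{lem:compare} give
\begin{equation}\label{eq:final}
\|T-\widetilde T\|_F^2\le7\mu^4\min\{S,1\}\le56\mu^4\pi\le112\mu^6\|T-T'\|_F^2 .
\end{equation}
Since $\mu\le\kappa^2$, the error bound follows.

The set $\Omega$ is the disjoint union of the box $\{h_j\le0\text{ for all }j\}$ and the sets $\{h_k=a,\ h_j\le-a\text{ for }j\ne k\}$ with $k\in[d]$ and $1\le a\le a_*$. The box gives a ring with ranks at most $2r_k$. For fixed $a$, apply Lemma~\ref{lem:route} with $U_k=\{h_k\le-a\}$, $V_k=\{h_k=a\}$, $b=2^{a-1}$ and $v_k=2r_k$. As $|U_k|\le2^{1-a}r_k$ and $|V_k|\le2^ar_k$, this gives ranks at most $4r_k$. Adding these rings with block diagonal cores gives ranks at most $(2+4a_*)r_k\le(6+4\log_2r)r_k$. The cost is that of Lemma~\ref{lem:nf} and of writing the output.
\end{proof}

\begin{remark}
To meet a prescribed accuracy $\varepsilon$, take the least uniform target rank $r$ with $7\mu^4\min\{S,1\}\le\varepsilon^2\|T\|_F^2$. It exists because $S=0$ for $r=R$. By Eq.~\eqref{eq:final}, $r$ is at most the maximal rank of any ring of relative accuracy $\varepsilon/(11\kappa^6)$.
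\end{remark}

\section{Examples}\label{sec:ex}
\subsection{Mixing inputs}
Suppose that for each arc of length $\ell$, the matrices $G_J(i)$ span the whole matrix space. Then $q_J$ is positive definite and $\kappa$ is finite. For equal ranks $R\ge2$ and mode sizes $n\ge2$, this holds for generic cores with $\ell=2\lceil\log_nR\rceil$, provided that $d\ge2\ell$. Indeed, it is a Zariski-open condition, and one example per arc suffices. Let the first half of the arc remove the base-$n$ digits of the row index one at a time, and let the second half append those of the column index. The products then include every $E_{\alpha\beta}$.

If the cores are all equal and have this spanning property, the normalized powers of their transfer map converge exponentially to a map $X\mapsto\tr(LX)M$ with $L,M$ positive definite \cite{FNW,PVWC}. Then $\kappa\to1$ exponentially in $\ell$, which is the natural setting for Thm.~\ref{thm:one}.

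The case $\ell=1$ needs $n_k\ge\mathrm{rank}(L)\,\mathrm{rank}(M)$, which is $R_{k-1}R_k$ when both are nonsingular. For example, let $G_k(i)=\Gamma_k(i)\Lambda_k$, where the $\Gamma_k$ have independent standard Gaussian entries, $n_k=n\ge4R^2$, and the matrices $\Lambda_k$ are arbitrary. With probability at least $1-2d\exp(-n/32)$, all the Gaussian Gram matrices have eigenvalues in $[n/16,49n/16]$ \cite[Thm.~II.13]{DS}. Since $q_{G_k}(Z)=q_{\Gamma_k}(Z\Lambda_k^T)$, the ring is then $(1,49)$-mixing, whatever the singular values of the $\Lambda_k$.

\subsection{Negative result}
An \emph{insertion} is a tensor $\tr(G_1X_1\cdots G_dX_d)$, where the $X_k$ are matrices. Its ranks are taken to be those of the $X_k$. Alg.~\ref{alg:one} on a mixing input and the truncations of \cite{Eve,HDM} are of this type.

Let $u\ge2$, $N=u^2$, $0<p\le\frac12$ and $\rho=\mathrm{diag}(1-p,p/N,\dots,p/N)$, of size $N+1$. Let every core be the block of all matrices $E_{\alpha\beta}\rho^{1/2}$. This ring $T$ is $(1,1)$-mixing, is in normal form, and has norm one.

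\begin{proposition}\label{prop:neg}
For this ring, the following hold.
\begin{enumerate}
\item Every insertion with $\mathrm{rank}(X_k)\le u^2/2$ for some $k$ has error greater than $\sqrt{p/2}$. The output of \cite[Alg.~4]{MK} is an insertion.
\item Some ring with ranks $3u+1$ has error at most $dp$.
\item Some ring with ranks $1$ has error at most $\sqrt{dp}$. However, for every $\varepsilon$ there is a change of basis at bond $0$ after which \cite[Alg.~4]{MK} leaves the ranks at bonds $1,\dots,d-1$ equal to $N+1$.
\end{enumerate}
\end{proposition}
\begin{proof}
(1) With $i_k=(\alpha_k,\beta_k)$, an insertion has the entries $\prod_k(\rho^{1/2}X_k)(\beta_k,\alpha_{k+1})$. Its unfolding that separates $\beta_k$ from all other indices has rank at most $\mathrm{rank}(X_k)$. The same unfolding of $T$ has the eigenvalues of $\rho$ as squared singular values, and those after the first $\lfloor N/2\rfloor$ sum to more than $p/2$. In \cite[Alg.~4]{MK}, the QR-steps act here on matrices of full column rank. These steps and the truncated SVDs therefore only multiply cores by matrices at their bonds.

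(2) For this ring, $\|T-T[\Omega]\|_F^2=\PP(\alpha\notin\Omega)$. Let $\Omega$ contain the sequences with at most one entry larger than $1$. The squared error is at most $\binom d2p^2$. The all-ones sequence gives rank $1$. The others give rank $3u$, by Lemma~\ref{lem:route} with $U_k=\{1\}$ and $b=v_k=u$.

(3) The all-ones sequence alone has squared error at most $dp$. Now replace $G_1$ by $DG_1$ and $G_d$ by $G_dD^{-1}$, where $D=\mathrm{diag}(t,1,\dots,1)$. The opened ring used in \cite[Alg.~4]{MK} is the tensor product of $D$, of $d-1$ copies of $\rho^{1/2}$, and of $\rho^{1/2}D^{-1}$. Its norm is at least $t\sqrt p$, while the threshold $\delta$ of that algorithm does not depend on $t$. The cyclic step changes only the last factor, and lowers the norm by at most $\delta$. At each other bond, the singular values are then at least $(t\sqrt p-\delta)\sqrt{p/N}$. For large $t$ they exceed $\delta$, and nothing is truncated.
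\end{proof}

Take $p=2\varepsilon^2$. Every insertion of accuracy $\varepsilon$ has all ranks above $u^2/2$, although a ring of rank $3u+1$ has accuracy $2d\varepsilon^2$. Letting $u$ be large and $\varepsilon$ small shows two things. No insertion procedure satisfies Thm.~\ref{thm:one} with a smaller power of $\varepsilon$, and none satisfies Thm.~\ref{thm:two}. In part (3), with $\varepsilon$ fixed and $p$ small, Thm.~\ref{thm:one} forces Alg.~\ref{alg:one} to return ranks $1$ in every basis.

\section{Conclusions}
For mixing representations, we have supplemented the error bound of TR-rounding with guarantees on the ranks. In long rings, truncation matches the ranks of every ring whose accuracy is of order $\varepsilon^2/(\kappa^7d)$, outside a short window of bonds. When single cores are mixing, rerouting gives a constant-factor error at a logarithmic cost in rank.

The rank guarantees do not cover all inputs. Block diagonal sums of rings, for instance, are typically not mixing, and we do not settle the general problem raised in \cite{Bat}. Our procedures also cost more than that of \cite{MK}, and we have not studied them in floating-point arithmetic. It remains open whether the logarithm in Thm.~\ref{thm:two} can be removed, and whether that theorem extends to $\ell>1$.

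\end{document}
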